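# Optimistic Matrix Multiplicative Weights Need Not Converge in Quantum Zero-Sum Games with a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical zero-sum game with a unique Nash equilibrium, optimistic multiplicative weights with a small constant step size converges geometrically. Su, Vlatakis-Gkaragkounis and Xiong showed that its matrix version, OMMWU, can converge only polynomially in a quantum game with a unique equilibrium. We show that uniqueness does not guarantee convergence at all. We construct two fixed games and run OMMWU from the maximally mixed state with any constant step size $0<\eta\le1$. The first game has eight qubits per player and a unique, pure equilibrium, and the duality gap exceeds a positive constant infinitely often. The second has nine qubits per player and a unique equilibrium, and the gap exceeds a positive constant on a set of rounds of positive lower density. In the second game, even a uniformly sampled iterate fails to converge. Neither equilibrium is strictly complementary. The games are explicit up to two sufficiently small constants.

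## 1 Introduction

In a quantum zero-sum game, each player submits a density matrix and the payoff is bilinear in the two matrices. Optimistic matrix multiplicative weights updates (OMMWU) are a standard way to learn such a game. The averages of the iterates approach equilibrium, but the players act according to the iterates themselves. This paper asks whether those iterates must converge when there is only one equilibrium to converge to.

### 1.1 Prior works and a motivating question

Jain and Watrous [JW09] used matrix multiplicative weights to solve quantum zero-sum games. Vasconcelos et al. [VVMPJ25] added optimism and obtained an $O(1/T)$ duality gap for the average of $T$ iterates.

For classical games, Daskalakis and Panageas [DP19] proved last-iterate convergence under a unique equilibrium, and Wei et al. [WLZL21] proved that it is geometric. Orabona [Ora26] proved convergence for smooth convex–concave problems over simplices without uniqueness. Cai et al. [CFG+24] showed that no rate holds uniformly over games, and Lazarsfeld et al. [LBPVW26] explained such slowdowns through energy dissipation. In those examples the game changes with the time horizon, and every fixed run converges. With Euclidean projections, the optimistic method converges on every compact convex domain [COZ22].

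Su, Vlatakis-Gkaragkounis and Xiong conjectured that OMMWU converges geometrically whenever the quantum equilibrium is unique [SVX25, Conjecture 1]. They later disproved this with a one-qubit game in which the distance to equilibrium has order $1/t$ [SVX26]. Their iterates still converge, so the qualitative part of the conjecture remains:

> *Does OMMWU converge in every quantum zero-sum game with a unique Nash equilibrium, at least along most rounds?*

Two facts suggest that it should, for small step sizes. The squared movements of the iterates are summable, which excludes persistent oscillations of bounded period. The averages converge to the unique equilibrium, which excludes oscillations slow enough to move the average. A counterexample must sustain motion between these two time scales forever.

### 1.2 Our contributions

We answer the question negatively. Both results hold for a fixed normalized game, the maximally mixed initialization, and every constant step size $0<\eta\le1$. Below, $G$ is the duality gap and $c>0$ does not depend on $\eta$.

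**Failure of last-iterate convergence.** There is a game with eight qubits per player and a unique, pure equilibrium for which
$$\limsup_{t\to\infty}G(\Psi_t)\ge c$$
(Theorem 3.3). Hence the theorem of Daskalakis and Panageas does not extend to density matrices, even without a rate.

**Failure on a positive fraction of rounds.** There is a game with nine qubits per player and a unique equilibrium for which
$$\liminf_{T\to\infty}\frac1T\,\#\{t\le T: G(\Psi_t)\ge c\}\ge c$$
(Theorem 3.4). The cumulative gap therefore grows linearly. This stronger failure is impossible at a unique pure equilibrium whenever the averages converge (Remark 4.6).

### 1.3 Our techniques

**Relative entropy can be stored near a pure state.** A qubit with score matrix $pX-4hQ$ tends to $|0\rangle\langle0|$ when $h\to\infty$ and $p\asymp\sqrt h$. Its relative entropy from that state remains about $p^2/(4h)$. This discontinuity of Bregman divergences on curved boundaries is known; see Pauwels [Pau24]. We realize it dynamically with the skew-symmetric one-qubit game that [SVX26] designed for the Euclidean method, following [WLZL21, Theorem 9].

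**A billiard releases the stored energy.** We use the Hamiltonian view of learning in zero-sum games [BP19]. Weakly coupled copies of the one-qubit game behave like a particle whose direction spirals slowly. Additional classical actions act as walls. We prove that the particle strikes a wall transversally infinitely often. Each impact briefly places a fixed probability on an action outside the equilibrium support.

**Impacts excite an oscillator.** One more qubit forms an oscillator with period of order $t^{2/3}$. This period is long enough for the damping caused by optimism to be summable, and short enough for the oscillation to disappear from the average. The impacts keep exciting it.

### 1.4 Acknowledgment and AI disclosure

The question and the one-qubit building block come from [SVX26]. This paper was written by an AI system. The arguments are analytic, and no numerical experiments were run.

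## 2 Preliminaries and Notations

Let $X,Y,Z$ be the Pauli matrices and $Q=(I-Z)/2$. For a density matrix $\rho$, write $\langle O\rangle_\rho=\operatorname{Tr}[O\rho]$.

A Hermitian observable $U$ defines the payoff $f(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$. Alice minimizes over $\alpha$ and Bob maximizes over $\beta$. Their gradients are $A(\beta)$ and $B(\alpha)$. The duality gap is
$$G(\alpha,\beta)=\max_{\beta'}f(\alpha,\beta')-\min_{\alpha'}f(\alpha',\beta).$$
It is continuous and vanishes exactly at equilibria. By compactness, it is bounded below outside any neighborhood of a unique equilibrium.

Let $\Lambda(K)=e^K/\operatorname{Tr}e^K$. OMMWU maintains a played pair $\Psi_t=(\alpha_t,\beta_t)$ and an auxiliary pair, both initially maximally mixed. Alice updates by
$$\alpha_{t+1}=\Lambda(\log\widehat\alpha_t-\eta A(\beta_t)),\qquad \widehat\alpha_{t+1}=\Lambda(\log\widehat\alpha_t-\eta A(\beta_{t+1})).$$
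Bob does the same with $+\eta B(\alpha_t)$ and $+\eta B(\alpha_{t+1})$.

Dividing $U$ by a number at least one has the same effect on the iterates as dividing $\eta$ by it. Since our results cover all $\eta\in(0,1]$, they remain valid after normalizing to $\|U\|_{\rm op}\le1$.

We write $\Delta x=x_{t+1}-x_t$. Indices $i,j\in\{1,2,3\}$ are taken modulo three. Powers of vectors and the product $\circ$ are entrywise. The standard basis of $\mathbb R^3$ is $(\mathbf e_i)$, and $\mathbf 1=(1,1,1)$. We identify the plane $\mathbf 1^\perp$ isometrically with $\mathbb C$, sending $(\mathbf e_1-\mathbf e_2)/\sqrt2$ to $1$. The orthogonal projection onto this plane is $\pi$.

## 3 Two Games with a Unique Equilibrium

### 3.1 Game construction

Each player's register has three parts:

- six *clock* qubits, labeled $(i,s)$ with $i\in\{1,2,3\}$ and $s=\pm1$;
- a two-qubit *wall* register with basis $|0\rangle,\dots,|3\rangle$ and projectors $M_j=|j\rangle\langle j|$ for $j=1,2,3$;
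- one *oscillator* qubit, with Pauli matrices $X_0,Y_0,Z_0$.

Let $\delta,\varepsilon>0$ be small, and put $\kappa=\frac1{10}+\mathrm i$. Let $N_0$ be the real $3\times3$ matrix that annihilates $\mathbf 1$ and acts on $\mathbf 1^\perp$ as multiplication by $\frac3{20}-\frac{\mathrm i}2$. Regarding $\kappa$ as a vector in $\mathbf 1^\perp$, set
$$N=N_0-\tfrac\delta2\,\mathbf 1\kappa^{\mathsf T},\qquad \lambda=(1+5\delta/\sqrt2)^{2/3}.$$
Note that $N\mathbf 1=0$. For $z=(q,\xi,p,b)\in\mathbb R^3\times\mathbb R\times\mathbb R^3\times\mathbb R$, define
$$h=q+\varepsilon Nq,\qquad h_{is}=h_i+(s+\varepsilon_i)\xi,\qquad y_j=\lambda q_{j+1}-q_j,$$
where $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon_3=0$. The score matrix is
$$K(z)=\sum_{i,s}\big(p_iX_{is}-4h_{is}Q_{is}\big)-\sum_jy_jM_j+bZ_0. \tag{3.1}$$
It is linear in $z$, so it defines observables $O_k,O_k'$ through
$$K(z)=\sum_i(q_iO_i+p_iO_i')+\xi O_4+bO_4'.$$
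The nine-qubit game is
$$U_9=\sum_{k=1}^4\big(O_k'\otimes O_k-O_k\otimes O_k'\big)+X_0\otimes Y_0-Y_0\otimes X_0.$$
The eight-qubit game $U_8$ omits the oscillator qubit and keeps only the terms $k=1,2,3$. We treat both games together. For $U_8$, set $\xi=b=0$ and delete the equations for these variables.

**Lemma 3.1 (Unique equilibrium).** *Let $0<\varepsilon<1$ and $\delta>0$. Let $\rho_0$ be the pure state in which the clock and wall registers are all $|0\rangle$. The unique equilibrium is $(\rho^*,\rho^*)$, where $\rho^*=\rho_0$ for $U_8$ and $\rho^*=\rho_0\otimes I/2$ for $U_9$.*

*Proof.* The payoff is skew-symmetric. Its value is therefore zero, and a state $\rho$ is optimal for either player exactly when $A(\rho)\succeq0$. We have
$$A(\rho)=-K(z)+\langle Y_0\rangle_\rho X_0-\langle X_0\rangle_\rho Y_0,\qquad (q,\xi)=\langle O'\rangle_\rho,\quad (p,b)=-\langle O\rangle_\rho. \tag{3.2}$$
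This is a sum of operators on different tensor factors. Each summand has a zero diagonal entry or zero trace, so its least eigenvalue is at most zero. Hence $A(\rho)\succeq0$ forces every summand to be positive semidefinite.

The clock summands give $p_i=0$ and $h_{is}\ge0$. Since $N\mathbf 1=0$,
$$0=\sum_ip_i=4\sum_{i,s}\langle Q_{is}\rangle_\rho+(\lambda-1)\sum_j\langle M_j\rangle_\rho .$$
Thus the clock and wall registers are in the state $\rho_0$, and $q=0$. The inequalities $h_{is}\ge0$ for both signs then give $\langle Z_0\rangle_\rho=\xi=0$. The oscillator summand is traceless and so must vanish, which gives $\langle X_0\rangle_\rho=\langle Y_0\rangle_\rho=0$. Hence $\rho=\rho^*$. Conversely, $A(\rho^*)=0$. ∎

The function $\Phi(z)=\log\operatorname{Tr}e^{K(z)}$ equals, up to an additive constant,
$$\sum_{i,s}\phi(p_i,h_{is})+\psi+\log\cosh b,$$
where
$$\phi(p,h)=\log\big(2\cosh\sqrt{p^2+4h^2}\big)-2h,\qquad \psi=\log\Big(1+\sum_je^{-y_j}\Big).$$
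Its Hamiltonian vector field $V=(\partial_p\Phi,\partial_b\Phi,-\partial_q\Phi,-\partial_\xi\Phi)$ is bounded and Lipschitz, uniformly for $\delta,\varepsilon\in[0,1]$.

**Lemma 3.2 (Exact iterates).** *The iterates are $\alpha_t=\beta_t=\Lambda(K(\tilde z_t))$ and $\widehat\alpha_t=\widehat\beta_t=\Lambda(K(z_t))$, where $z_0=\tilde z_0=0$ and*
$$\tilde z_{t+1}=z_t+\eta V(\tilde z_t),\qquad z_{t+1}=z_t+\eta V(\tilde z_{t+1}). \tag{3.3}$$

*Proof.* For $\rho=\Lambda(K(z))$, the expectations of $O_k,O_k'$ are the partial derivatives of $\Phi$, and $\langle X_0\rangle_\rho=\langle Y_0\rangle_\rho=0$. Thus (3.2) gives $-A(\rho)=B(\rho)=K(V(z))$. The claim follows by induction, because $\log\Lambda(K)-K$ is a multiple of $I$. ∎

### 3.2 Why the construction prevents convergence

This subsection is motivation only. For large scores and $\varepsilon=\xi=0$, the clock energy is approximately $\sum_ip_i^2/(2q_i)$. In the coordinates $\frac23q^{3/2}$, it describes a free particle with momentum $P_i=p_i/\sqrt{q_i}$. Thus $q$ grows like $t^{2/3}$ and $p$ like $t^{1/3}$. The potential $\psi$ confines the particle to a narrow cone.

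The coupling $\varepsilon N$ makes the direction of $P$ spiral outward as $\log t$ increases. The direction reaches a wall, slides along it, and leaves on a smaller spiral, so the motion repeats. At an impact, the normal kinetic energy is briefly converted into $\psi$. Since the wall population is $1-e^{-\psi}$, the impact is visible in the played state. It also shifts the rest position of $\xi$ abruptly, which starts an oscillation of $\langle Z_0\rangle=\tanh b$.

### 3.3 Main theorems

In both theorems, $\delta>0$ is sufficiently small and $\varepsilon>0$ is sufficiently small in terms of $\delta$. Neither depends on $\eta$.

**Theorem 3.3 (Non-convergence at a unique pure equilibrium).** *There is $c>0$ such that, for every $0<\eta\le1$, OMMWU on $U_8$ from the maximally mixed state satisfies*
$$\limsup_{t\to\infty}G(\Psi_t)\ge c.$$

**Theorem 3.4 (Non-convergence on a positive fraction of rounds).** *There is $c>0$ such that, for every $0<\eta\le1$, OMMWU on $U_9$ from the maximally mixed state satisfies*
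$$\liminf_{T\to\infty}\frac1T\,\#\{t\le T:G(\Psi_t)\ge c\}\ge c.$$

## 4 Proof of Non-Convergence

We first introduce coordinates for large scores. When $q$ and $h$ are positive, let $\langle x,x'\rangle_h=\sum_ih_ix_ix_i'$ and put
$$r=\|q\|_h,\qquad \sigma=\sum_ip_i,\qquad \theta_i=\frac{p_i}{h_i},\qquad a=\frac{q\cdot p}{r},\qquad \theta^\perp=\theta-\frac{aq}{r}.$$
Thus $a$ is the radial speed and $\theta^\perp$ is the transverse velocity. We measure the non-radial motion by
$$u=\frac{\xi^2}2\sum_i\frac{\theta_i^2}{h_i},\qquad \Gamma^2=\|\theta^\perp\|_h^2+u+b^2,$$
and the direction by
$$n=\frac{q^{3/2}}{|q^{3/2}|},\qquad \zeta=\frac{\sqrt3}{\delta}\,\pi(n)-\frac32\in\mathbb C .$$
All these quantities are evaluated at the auxiliary score $z_t$.

We fix $\delta$ first, then a large radius $r_0$, and then $\varepsilon$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\delta$. The notation $O_1(\cdot)$ indicates an absolute constant.

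### 4.1 Leaving the maximally mixed state

**Lemma 4.1 (Initial phase).** *There are $0<a_-<a_+$, depending only on $\delta$, with the following property. For every large $r_0$, all sufficiently small $\varepsilon$, and every $\eta\in(0,1]$, some round $t_0$ satisfies*
$$q>0,\qquad r\ge r_0,\qquad 2a_-\le a\le a_+/2,\qquad \Gamma+\psi\le1/\sigma,\qquad |\zeta+\tfrac32|\le\tfrac14.$$

*Proof.* First let $\varepsilon=0$. By symmetry, $\xi=b=0$, and both $q$ and $p$ remain multiples of $\mathbf 1$. In this proof we treat them as scalars. With $R=\sqrt{p^2+4q^2}$, the field is
$$V_q=\frac{2p}R\tanh R,\qquad V_p=4\Big(1-\frac{2q}R\tanh R\Big)+\frac{(\lambda-1)e^{-(\lambda-1)q}}{1+3e^{-(\lambda-1)q}}.$$
Inductively, $0\le V_q\le2$ and $0\le V_p\le5$ along the run. Hence $q_t\le\tilde q_{t+1}\le q_t+2\eta$ and $p_t\le\tilde p_{t+1}\le p_t+5\eta$.

During the first $\lceil1/\eta\rceil$ rounds, $\tilde q\le4$ and $V_p\ge4(1-\tanh8)$. From then on, $p\ge c$. Since $V_q$ increases with $p$ and decreases with $q$, the variable $q$ reaches any level $\bar q$ within $C(\bar q)/\eta$ rounds. In particular, $p\asymp1$ when $q$ first reaches $5$.

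After that round, the formulas above give
$$\frac{\Delta p}{\Delta q}=\frac{2\tilde p}{\tilde R+2\tilde q}+O(q^{-2}),$$
with a nonnegative remainder. The first term is at most $(p+5)/(2q)$, so
$$\Delta\log(p+5)\le\big(\tfrac1{2q}+O(q^{-2})\big)\Delta q .$$
Summing gives $p\le C\sqrt q$. The first term is also at least $2p/(4q+p+13)$, so
$$\Delta\log p\ge\big(\tfrac1{2q}-O(q^{-3/2})\big)\Delta q .$$
Summing gives $p\ge c\sqrt q$.

Let $t_0$ be the first round with $q\ge r_0^{2/3}$. At that round, $r\ge\sqrt3\,r_0$, $a=\sqrt3\,p/\sqrt q\asymp1$, $\Gamma=0$, and $\zeta=-3/2$. Also $\psi\le1/(2\sigma)$ if $r_0$ is large.

Finally, $\eta t_0\le C(r_0)$. Gronwall's inequality applied to (3.3) shows that a positive $\varepsilon$ changes $z_{t_0}$ by at most $C(r_0)\varepsilon$, uniformly in $\eta$. The claim follows by continuity. ∎

Call a round *regular* if
$$q>0,\qquad r\ge r_0,\qquad a_-\le a\le a_+,\qquad \Gamma\le\Gamma_0,\qquad \psi\le1,\qquad|\zeta|\le3,$$
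where $\Gamma_0$ is a small constant depending only on $\delta$. At a regular round the $q_i$ are comparable and $\theta_i=(aq_i/r)(1+O(\Gamma))$. Consequently,
$$p_i\asymp\sigma,\qquad q_i\asymp h_i\asymp h_{is}\asymp\sigma^2,\qquad r\asymp\sigma^3,\qquad u\asymp\xi^2/\sigma^4,\qquad y_j\ge-1 .$$
We will show that every round after $t_0$ is regular.

### 4.2 The updates at large scores

Define
$$W=\sum_{i,s}\frac{p_i^2}{4h_{is}},\qquad H=W+\log\cosh b,\qquad E=H+\psi.$$
A dot denotes differentiation along the wall-free field
$$\dot q=\partial_pW,\qquad \dot p=-\partial_qW,\qquad\dot\xi=\tanh b,\qquad\dot b=-\partial_\xi W.$$
In particular, $\dot H=0$. Let $m_j=\langle M_j\rangle_{\alpha_{t+1}}$, let $|m|=\sum_jm_j$, and put
$$e_t=\eta\big(\sigma^{-4}+|m|\sigma^{-2}\big).$$
A function $\mathcal F$ has *weight* $w$ if $\mathcal F(\ell^2q,\ell^2\xi,\ell p,b)=\ell^w\mathcal F(q,\xi,p,b)$ for $\ell>0$. We use only finitely many such functions, all smooth in $(z,\varepsilon)$ near the regular region.

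**Lemma 4.2 (Discrete chain rule).** *At a regular round, a smooth function $\mathcal F$ of weight $w$ satisfies*
$$\Delta\mathcal F=\eta\dot{\mathcal F}+\eta\sum_jm_j\,\nabla_qy_j\cdot\partial_p\mathcal F+O(\sigma^we_t). \tag{4.1}$$
*If $\mathcal F$ depends only on $q$, the error is $O(\eta\sigma^{w-4})$. Moreover,*
$$\Delta E=O(e_t),\qquad e_t\asymp\frac{\Delta\sigma}{\sigma^2},\qquad \frac\eta r\Big(\psi+\sum_jm_j|y_j|\Big)=O(e_t). \tag{4.2}$$

*Proof.* For $p\asymp\sigma$ and $h\asymp\sigma^2$,
$$\partial_p\phi=\frac p{2h}+O(\sigma^{-3}),\qquad -\partial_h\phi=\frac{p^2}{4h^2}+O(\sigma^{-4}).$$
Both $\tilde z_t$ and $\tilde z_{t+1}$ are within $O(1)$ of $z_t$, so the wall populations at these three points are comparable. It follows from (3.3) that the $(q,\xi,p,b)$-components of $\tilde z_{t+1}-z_t$ are
$$O(\sigma^{-1}),\qquad O(1),\qquad O(\sigma^{-2}+|m|),\qquad O(\sigma^{-2}).$$
Substituting into the second update gives
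$$\begin{aligned}
\Delta q&=\eta\dot q+O(\eta\sigma^{-2}),&\quad \Delta p&=\eta\dot p+\eta\textstyle\sum_jm_j\nabla_qy_j+O(\eta\sigma^{-3}),\\
\Delta\xi&=\eta\dot\xi+O(\eta\sigma^{-2}),&\quad \Delta b&=\eta\dot b+O(\eta\sigma^{-4}+\eta|m|\sigma^{-3}).
\end{aligned}\tag{4.3}$$
Rescale the coordinates to $(q/\sigma_t^2,\xi/\sigma_t^2,p/\sigma_t,b)$, which range over a compact set. In these coordinates, each error in (4.3) and each squared increment is $O(e_t)$. Taylor's formula proves (4.1). Using only the equation for $\Delta q$ proves the refinement.

Between $q_t$ and $q_{t+1}$, the wall populations are $m_j(1+O(1/\sigma))$. Hence
$$\Delta\psi=-\eta\sum_jm_j\nabla_qy_j\cdot\partial_pW+O(e_t).$$
This cancels the wall term in (4.1) for $H$, so $\Delta E=O(e_t)$.

Since $N\mathbf 1=0$, summing the equations for $\Delta p_i$ gives $\Delta\sigma\asymp\eta(\sigma^{-2}+|m|)$. Finally, $\psi\le C|m|$ and $m_j\le Ce^{-y_j}$. Separating the cases $y_j\le\sigma$ and $y_j>\sigma$ gives $m_j|y_j|\le\sigma m_j+C/\sigma$, which proves the last estimate. ∎

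In particular, the sum of $e_t$ over consecutive regular rounds starting at $t'$ is $O(1/\sigma_{t'})$.

### 4.3 The motion stays nearly radial

Define
$$F_i(q)=\frac{(N^{\mathsf T}q^2)_i}{q_i^2}-\frac{(Nq)_i}{q_i}.$$
This field is invariant under scaling of $q$, and $\sum_iq_i^3F_i=0$.

**Lemma 4.3 (Alignment).** *There is $\omega\in(0,1/6]$, depending only on $\delta$, such that the following holds. Put $\gamma=\varepsilon+r_0^{-\omega/2}$ and $a_*=a_{t_0}$. If all rounds in $[t_0,t]$ are regular, then at round $t$,*
$$\Delta r\asymp\eta,\qquad \Gamma^2+\psi\le C(\varepsilon^2+r^{-\omega}),\qquad a=a_*+O(\gamma).$$

*Proof.* Write $O_*$ for $O(\varepsilon\Gamma+\Gamma^3)$.

**Step 1: Differentiate the radial speed.** Put $x_i=\xi/h_i$, and define $\chi_i$ by $\dot q_i=\theta_i(1+\chi_i)$. Then
$$1+\chi_i=\frac12\sum_s\frac1{1+(s+\varepsilon_i)x_i}=1+x_i^2+O_*.$$
Since $W=\frac12\sum_ih_i\theta_i^2(1+\chi_i)$,
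$$W=\tfrac12a^2+\tfrac12\|\theta^\perp\|_h^2+u+O_*,\qquad \xi\,\partial_\xi W=2u+O_*.$$
The function $W$ has degree $2$ in $p$ and degree $-1$ in $(q,\xi)$. Euler's identity gives
$$(q\cdot p)^{\displaystyle\cdot}=3W+\xi\,\partial_\xi W=\tfrac32a^2+\tfrac32\|\theta^\perp\|_h^2+5u+O_*.$$
Differentiating $r^2=\sum_ih_iq_i^2$ gives
$$2r\dot r=3\langle q,\dot q\rangle_h+\varepsilon\sum_iq_i^2F_i\dot q_i.$$
The radial part of $\dot q$ does not contribute to the last term, which is therefore $O(\varepsilon\Gamma r)$. Also,
$$\frac ar\langle q,\dot q\rangle_h=a^2+\langle\theta-\theta^\perp,\theta\circ\chi\rangle_h=a^2+2u+O_*.$$
Hence $a\dot r=\frac32a^2+3u+O_*$. This proves $\Delta r\asymp\eta$ and yields
$$r\dot a=\tfrac32\|\theta^\perp\|_h^2+2u+O_*.$$
Set $\bar a=a+\xi b/(2r)=a+O(1/\sigma)$. Since $(\xi b)^{\displaystyle\cdot}=b^2-2u+O_*$,
$$r\dot{\bar a}=\tfrac32\|\theta^\perp\|_h^2+u+\tfrac12b^2+O_*+O(1/\sigma). \tag{4.4}$$

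**Step 2: Bound the excess energy.** Let $D=E-\bar a^2/2$. Then
$$D=\tfrac12\|\theta^\perp\|_h^2+u+\tfrac12b^2+\psi+O_*+O(1/\sigma). \tag{4.5}$$
Choose $\Gamma_0$ so that the terms $O_*$ in (4.4) and (4.5) have size at most $\Gamma^2/4+C\varepsilon^2$.

Apply (4.1) to the two terms of $\bar a$. The wall contribution is $\eta\sum_jm_jy_j/r=O(e_t)$. Equations (4.2), (4.4) and (4.5) therefore give
$$\Delta D\le-c\,\frac\eta r\,\Gamma^2+C\Big(\frac{\varepsilon^2\eta}r+e_t\Big)\le-c'\,\frac\eta r\,D+C'\Big(\frac{\varepsilon^2\eta}r+e_t\Big).$$
Let $D^+=\max\{D,0\}$. Since $\Delta r\asymp\eta$, a sufficiently small $\omega$ satisfies
$$\Delta(r^\omega D^+)\le Cr^\omega(\varepsilon^2\eta/r+e_t).$$
Here $\sum r^\omega e_t\le C\sum\sigma^{-3/2}\Delta\sigma=O(1)$, and Lemma 4.1 gives $D^+_{t_0}\le C(\varepsilon^2+1/\sigma_{t_0})$. Summation yields $D^+\le C(\varepsilon^2+r^{-\omega})$.

By (4.5), the same bound holds for $\Gamma^2+\psi$ and for $|D|$. Since $E$ changes by $O(1/\sigma_{t_0})$ in total, we also obtain $a=a_*+O(\gamma)$. ∎

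### 4.4 The direction follows a reflected spiral

Define a slow time by $\tau_{t_0}=0$ and $\Delta\tau=\varepsilon a_*\eta/(2r)$. Call a round a *contact* if $y_1\le\sqrt\sigma$. Put
$$P_i=\frac{p_i}{\sqrt{q_i}},\qquad \nu_j=\lambda^{3/2}\mathbf e_{j+1}-\mathbf e_j,\qquad e_t'=e_t+\eta r^{-1-\omega}.$$
The sum of $e_t'$ over consecutive regular rounds starting at $t'$ is $O(r_{t'}^{-\omega})$. We take $r_0$ large and $\varepsilon$ small enough that every term $O(\gamma)$ below has size at most $\delta^2$.

**Lemma 4.4 (Recurrence).** *Every round $t\ge t_0$ is regular. There are rounds $t_0=t^{(0)}<t^{(1)}<\cdots$ at which $|\zeta+\frac32|\le\frac14$, and consecutive ones are separated by slow times between $3$ and $11$.*

*Proof.* Steps 1 and 3 apply for as long as all rounds have been regular.

**Step 1: Derive the slow equation.** We have
$$\dot p=\tfrac12(I+\varepsilon N^{\mathsf T})\theta^2+O\big((\varepsilon\Gamma+\Gamma^2)\sigma^{-2}\big).$$
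In $\dot P_i$, the terms of order zero in $\varepsilon$ cancel. Therefore
$$\begin{aligned}
\dot P_i&=\frac{\varepsilon}{2\sqrt{q_i}}\Big[(N^{\mathsf T}\theta^2)_i-\theta_i^2\frac{(Nq)_i}{q_i}\Big]+O\Big(\frac{\varepsilon\Gamma+\Gamma^2}r\Big)\\
&=\frac{\varepsilon a^2}{2r}\,n_iF_i+O\Big(\frac{\varepsilon^2+\Gamma^2}r\Big).
\end{aligned}$$
Since $q_j/q_{j+1}=\lambda-y_j/q_{j+1}$, equation (4.2) shows that wall $j$ contributes $\eta m_jq_j^{-1/2}\nu_j+O(e_t)$ to $\Delta P$. The entire contribution is $O(e_t)$ when $y_j>\sqrt\sigma$.

For $|\zeta|\le3$, we have $\sqrt3\,n=\mathbf 1+\delta(\zeta+\frac32)+O_1(\delta^2)$. Hence
$$\sqrt3\,\nu_1\cdot n=\sqrt2\,\delta\,(1-\operatorname{Re}\zeta)+O_1(\delta^2).$$
For $j=2,3$, the factor $1-\operatorname{Re}\zeta$ is replaced by a number at least $\frac{13}4-|\zeta|$. Moreover, $y_j$ is a positive multiple of $\nu_j\cdot n$, with a factor of order $\sigma^2$. Thus $y_2,y_3\ge c\sigma^2$, and
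$$\operatorname{Re}\zeta\le1+O_1(\delta)\ \text{ always},\qquad \operatorname{Re}\zeta=1+O_1(\delta)\ \text{ at contacts}. \tag{4.6}$$
Let $J_t=\eta m_1/\sqrt{q_1}$ at contacts and $J_t=0$ otherwise. Lemmas 4.2 and 4.3 give
$$\Delta P=a_*\big(n\circ F+O(\gamma)\big)\Delta\tau+J_t\nu_1+O(e_t'). \tag{4.7}$$

The vector $q$ is proportional to $\mathbf 1+\frac23\delta(\zeta+\frac32)+O_1(\delta^2)$. By construction, $N^{\mathsf T}\mathbf 1=-\frac32\delta\kappa$, and $\frac23(2N_0^{\mathsf T}-N_0)$ acts on $\mathbf 1^\perp$ as multiplication by $\kappa$. Therefore
$$F=\delta\kappa\zeta+O_1(\delta^2). \tag{4.8}$$
Also $P=a_*n+O(\gamma)$ and $\pi(\nu_1)=-\sqrt2+O_1(\delta)$. Sum (4.7) from a round $t'$, project, and rescale. For $\tau_t-\tau_{t'}\le11$, this gives
$$\zeta_t=S_t-L_t+O_1(\delta)(1+L_t),\qquad S_t=\zeta_{t'}+\sum_{\ell=t'}^{t-1}\kappa\zeta_\ell\,\Delta\tau_\ell. \tag{4.9}$$
Here $L_t=\frac{\sqrt6}{\delta a_*}\sum_{\ell=t'}^{t-1}J_\ell$ is real and nondecreasing, and it increases only at contacts.

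**Step 2: Solve the limiting equation.** Consider $d\zeta^0=\kappa\zeta^0d\tau-dL^0$ in the half-plane $\operatorname{Re}\zeta^0\le1$, where $L^0$ increases only on the boundary. Start from any point with $|\zeta^0+\frac32|\le\frac14$. The solution has three phases.

1. It follows $e^{\kappa\tau}\zeta^0(0)$. The initial modulus is in $[\frac54,\frac74]$, and the initial direction is within $0.17$ radians of the negative real axis. It reaches the boundary in the fourth quadrant after a time in $[1,3.4]$, with modulus below $\frac52$. At the landing point, $\operatorname{Im}\zeta^0\le-\frac34$, so $\operatorname{Re}(\kappa\zeta^0)\ge0.85$.
2. It slides upward with speed $1+\frac1{10}\operatorname{Im}\zeta^0\ge\frac34$, while $dL^0/d\tau=\frac1{10}-\operatorname{Im}\zeta^0\ge0$. Within time $3.5$ it reaches $1+\frac{\mathrm i}{10}$.
3. It follows $e^{\kappa\tau}(1+\frac{\mathrm i}{10})$ for half a turn. The real part has derivative $-1.01\,e^{\tau/10}\sin\tau\le0$, so the path stays feasible. Its endpoint is approximately $-1.369-0.137\,\mathrm i$, within $\frac15$ of $-\frac32$.

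The total duration lies between $4$ and $11$, and $|\zeta^0|<\frac52$ throughout.

**Step 3: Compare the two paths.** Suppose $|\zeta_{t'}+\frac32|\le\frac14$, and start $\zeta^0$ at $\zeta_{t'}$. Taking real parts in (4.9) gives $L_t=O_1(1)$.

By (4.6) and monotonicity, $L_t\ge\operatorname{Re}S_\ell-1-O_1(\delta)$ for every $\ell\in[t',t]$. If $L_t>0$, the reverse inequality holds, up to $O_1(\delta)$, at the index just after the last increase of $L$. Hence
$$L_t=\max_{t'\le\ell\le t}(\operatorname{Re}S_\ell-1)_++O_1(\delta).$$
The limiting solution satisfies this identity without error; it is Skorokhod's reflection formula [Sko61]. The running maximum is $1$-Lipschitz in the supremum norm, and $\Delta\tau\le\delta$. Gronwall's inequality now gives
$$\zeta_t=\zeta^0(\tau_t-\tau_{t'})+O_1(\delta)$$
throughout the three phases.

**Step 4: Close the induction.** For small $\delta$, this comparison and Lemma 4.3 place $\zeta$, $a$, $\Gamma^2$ and $\psi$ inside their permitted ranges with fixed margins. One update changes each by $O(1/\sigma)$ and increases $r$. The next round is therefore regular.

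Since $\sum\eta/r$ diverges, the three phases finish after finitely many rounds. At their end, $|\zeta+\frac32|\le\frac15+O_1(\delta)\le\frac14$. Starting from $t_0$ and repeating proves the lemma. ∎

### 4.5 Every cycle contains an impact

From now on, $o(1)$ refers to the limit of late cycles, with all parameters fixed. Lemma 4.3 gives $\Gamma=O(\varepsilon)$ in all sufficiently late cycles.

**Lemma 4.5 (Impacts).** *For every large $k$, there are rounds $t_1<t_2<t_3$ with $t^{(k)}<t_1<t^{(k+1)}$ and the following properties. Here $r_*,\sigma_*$ denote the values of $r,\sigma$ at $t_1$.*

*(a) $\psi_{t_2}\ge c\varepsilon^2$.*

*(b) $\eta(t_3-t_1)\le\sigma_*^{7/4}$, and $P_{t_3}=P_{t_1}+\mu\nu_1+o(1)$ with $\mu\asymp\varepsilon$.*

*(c) There is no contact in the $\lfloor cr_*/\eta\rfloor$ rounds preceding $t_1$, or in the same number of rounds starting at $t_3$.*

*Proof.* Put $g_i=q_i/h_i=1+O(\varepsilon)$. Define the height above the wall and the normal velocity by
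$$d=\tfrac23\,\nu_1\cdot q^{3/2},\qquad v=\nu_1\cdot(g\circ P).$$
The height $d$ is a positive multiple of $y_1$, with a factor of order $\sigma$. Since $\chi_i=O(\varepsilon^2)$,
$$\Delta d=\eta\big(v+O(\varepsilon^2)\big). \tag{4.10}$$
Scale invariance gives $\dot g=O(\varepsilon\Gamma/r)$. Thus (4.7) and (4.8) imply
$$\Delta v=-\sqrt{2/3}\,a_*\delta\big(\operatorname{Re}(\kappa\zeta)+O_1(\delta)\big)\Delta\tau+J_t\,\nu_1\cdot(g\circ\nu_1)+O(e_t'). \tag{4.11}$$

**Step 1: The arrival is transversal.** Let $t_1$ be the first contact after $t^{(k)}$. Until $t_1$, equation (4.9) holds with $L=0$, so $\zeta$ follows the unreflected spiral within $O_1(\delta)$. That spiral crosses the boundary transversally. By (4.6), the contact $t_1$ therefore exists, and it occurs within slow time $O_1(\delta)$ of the landing in phase 1.

Let $t'$ be the first round with $r\ge r_*/2$. Then $\eta(t_1-t')\asymp r_*$ and $\tau_{t_1}-\tau_{t'}=O(\varepsilon)$. Hence $[t',t_1)$ contains no contact, and $\operatorname{Re}(\kappa\zeta)\ge0.8$ there. By (4.11),
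$$v_t\ge v_{t_1}+c\varepsilon\,\frac{\eta(t_1-t)}{r_*}-o(1)\qquad(t'\le t\le t_1).$$
The average of $v$ on this interval is thus at least $v_{t_1}+c\varepsilon-o(1)$.

On the other hand, $d_{t'}\ge0$ and $d_{t_1}=O(\sigma_*^{3/2})=o(r_*)$. By (4.10), the same average is at most $O(\varepsilon^2)+o(1)$. For small $\varepsilon$ and large $k$, we conclude that
$$v_{t_1}\le-v_*,\qquad\text{where } v_*=c_1\varepsilon$$
and $c_1>0$ depends only on $\delta$.

**Step 2: Normal kinetic energy becomes wall energy.** Set $t_3=t_1+\lfloor\sigma_*^{7/4}/\eta\rfloor$. By (4.3), the quantities $q/\sigma_*^2$, $\xi/\sigma_*^2$ and $b$ change by $o(1)$ on $[t_1,t_3]$. By (4.7), $P_t=P_{t_1}+\mu_t\nu_1+o(1)$ there, with $\mu_t\ge0$. Also $\nu_1\cdot n=o(1)$ and $P=an+O(\varepsilon)$. Thus $v_t=O(\varepsilon)$, and consequently $\mu_t=O(\varepsilon)$.

Recall that $W=\frac12\sum_ig_i(1+\chi_i)P_i^2$. Expanding along $\nu_1$ gives
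$$H_t-H_{t_1}=\frac{v_t^2-v_{t_1}^2}{2\,\nu_1\cdot(g\circ\nu_1)}+O(\varepsilon^3)+o(1).$$
Since $E=H+\psi$ changes by $o(1)$ and $\psi_{t_1}\ge0$,
$$t\in[t_1,t_3]\ \text{ and }\ |v_t|\le\tfrac34v_*\quad\Longrightarrow\quad \psi_t\ge c\varepsilon^2. \tag{4.12}$$

**Step 3: The particle leaves the wall.** Consider the interval $\mathcal I=[t_1,t_1+c_2r_*/\eta]$. If $c_2$ is small, the first and last terms of (4.11) have total size at most $v_*/8$ on $\mathcal I$. The middle term is nonnegative. Hence $v$ never falls by more than $v_*/8$ within $\mathcal I$.

Let $t_2$ be the first round after $t_1$ with $v\ge-v_*/2$. Before it, $\Delta d\le-\eta v_*/4$, while $d\ge-C\sigma_*$. Thus $\eta(t_2-t_1)=O(\sigma_*^{3/2}/\varepsilon)$. One update changes $v$ by $o(1)$, so (4.12) proves (a).

From $t_2$ until $v$ reaches $v_*/2$, implication (4.12) continues to apply. The other two walls are negligible, so $m_1\ge c\varepsilon^2$. These rounds are contacts, with $J_t\ge c\varepsilon^2\eta/\sigma_*$. This stage therefore lasts $O(\sigma_*/(\varepsilon\eta))$ rounds. Both stages together take $o(t_3-t_1)$ rounds.

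For the remainder of $\mathcal I$, we have $v\ge\frac38v_*$ and $\Delta d\ge\eta v_*/4$. In particular, $\mu_{t_3}\ge c\varepsilon$, which proves (b). From $t_3$ to the end of $\mathcal I$, we have $y_1\ge c\varepsilon\sigma_*^{3/4}>\sqrt\sigma$. Together with Step 1, this proves (c). ∎

### 4.6 Proof of the main theorems

*Proof of Theorem 3.3.* At round $t_2$, the auxiliary wall population is $1-e^{-\psi}\ge c\varepsilon^2$. The wall population of the next played state is comparable, whereas that of $\rho^*$ is zero. Thus every late cycle contains a played pair at distance at least $c\varepsilon^2$ from the unique equilibrium. Compactness gives a positive lower bound on its gap, independent of $\eta$. ∎

*Proof of Theorem 3.4.* We show that every late impact is adjacent to a long interval of oscillation.

**Step 1: The oscillator is displaced before or after the impact.** Define the normalized force $\Xi=-\theta_1^{-2}\partial_\xi W$, so that $\dot b=\theta_1^2\Xi$. The expansion
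$$\sum_s\frac{s+\varepsilon_i}{(1+(s+\varepsilon_i)x_i)^2}=2\varepsilon_i-4x_i+O\big((\varepsilon+|x_i|)^3\big)$$
gives, in late cycles,
$$\Xi=\frac\varepsilon2-\frac{\xi}{q_1}\,\Omega+O(\varepsilon^3),\qquad \Omega=q_1\sum_i\frac{\theta_i^2}{h_i\theta_1^2}\asymp1. \tag{4.13}$$

Between $t_1$ and $t_3$, the ratio $\xi/q_1$ changes by $o(1)$. By Lemma 4.5(b), up to $o(1)$, the coordinate $P_1$ decreases by $\mu$, the coordinate $P_2$ increases, and $P_3$ is unchanged. Hence
$$\Omega_{t_3}/\Omega_{t_1}\ge1+c_3\varepsilon.$$
If $|\Xi|\le c_3\varepsilon^2/20$ at both rounds, then (4.13) bounds this ratio by $1+c_3\varepsilon/5+O(\varepsilon^2)+o(1)$. That is a contradiction. Thus $|\Xi|\ge c\varepsilon^2$ at $t_1$ or at $t_3$.

**Step 2: The oscillator keeps its energy.** The function $W$ is convex in $\xi$, and $\partial_\xi^2W\asymp\sigma^{-4}$ for $|\xi|\le\frac12\min_ih_i$. By the expansion above, its minimizer is $O(\varepsilon\sigma^2)$. The minimum value $W_{\min}(q,p)$ is therefore smooth and has weight zero. The oscillator energy satisfies
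$$\mathcal B=H-W_{\min}\asymp b^2+\Xi^2.$$
Since $W_{\min}$ depends only on $(q,p)$, we have $\dot{\mathcal B}=-\dot W_{\min}=O(1/r)$. Outside contacts, Lemma 4.2 gives $\Delta\mathcal B=O(\eta/r+e_t)$.

Start from the round found in Step 1, moving backward from $t_1$ or forward from $t_3$. By Lemma 4.5(c), we obtain an interval $\mathcal I'$ of at least $c\varepsilon^4r_*/\eta$ rounds on which
$$r_*/2\le r\le2r_*,\qquad b^2+\Xi^2\ge2b_*^2,\qquad b_*=c_4\varepsilon^2 .$$

**Step 3: A fixed fraction of these rounds is far from equilibrium.** Suppose $|b|\le b_*$ on a subinterval of $\mathcal I'$. Then $|\Xi|\ge b_*$ there. The sign of $\Xi$ is constant, because one update changes it by $o(1)$. By (4.3), $b$ moves monotonically by at least $cb_*\eta/\sigma_*^2$ per round. The subinterval therefore has at most $C\sigma_*^2/\eta$ rounds.

Thus every block of $C'\sigma_*^2/\eta$ rounds in $\mathcal I'$ contains a round with $|b|>b_*$. Since $|\Delta b|\le C\eta/\sigma_*^2$, a fraction at least $cb_*$ of that block has $|b|\ge b_*/2$. The blocks are much shorter than $\mathcal I'$, because $\sigma_*^2=o(r_*)$. Hence at least $c\varepsilon^6r_*/\eta$ rounds of $\mathcal I'$ have $|b|\ge b_*/2$.

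After each such round, the played state has $|\langle Z_0\rangle|=|\tanh\tilde b|\ge c\varepsilon^2$. Since $\langle Z_0\rangle_{\rho^*}=0$, its gap is bounded below by a positive constant depending only on the game.

**Step 4: Count the rounds.** We have $\Delta\tau\asymp\varepsilon\,\Delta\log r$. By Lemma 4.4, the values of $r_*$ in consecutive cycles differ by a factor at most $e^{C/\varepsilon}$. Also $r_T\asymp\eta T$ for large $T$.

Take the last cycle with $2r_*<r_T$. Its interval $\mathcal I'$ lies before $T$ and supplies at least $c\varepsilon^6e^{-C/\varepsilon}T$ of the required rounds. This fraction is positive and independent of $\eta$. ∎

**Remark 4.6 (Why the second equilibrium is mixed).** If $\alpha^*$ is pure, then $\|\alpha-\alpha^*\|_F^2\le2(1-\operatorname{Tr}[\alpha^*\alpha])$, and the right side is affine in $\alpha$. Suppose the unique equilibrium is a pair of pure states and the averages converge to it, as they do under the step-size condition of [VVMPJ25]. Then the mean squared distance of the iterates to equilibrium tends to zero. In that case, the rounds with gap above any fixed threshold have density zero.

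## 5 Conclusion and Discussion

Uniqueness of the equilibrium guarantees neither last-iterate nor random-iterate convergence of OMMWU. The failure occurs in fixed games, from the maximally mixed state, for every constant step size in $(0,1]$. It is compatible with the average-iterate guarantee, since the impacts are brief and the oscillations cancel in the average.

The results have three limitations. First, both slack matrices vanish at our equilibria, so the constructions do not address strictly complementary games. Second, we have not computed admissible values of $\delta$ and $\varepsilon$, and the density we obtain is very small. Third, we do not show that the gap stays bounded below at every round. Whether a unique equilibrium must at least be a cluster point of OMMWU is not settled here, and neither is the smallest number of qubits that permits non-convergence.
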